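# A Short Proof of the Greedy Wealth Maximization Bound for Portfolios on Subsets of Stocks

Claude

*Autonomous unpublished manuscript*

**Abstract**

For $M$ stocks with positive returns over $T$ periods, Qiu and Barron showed that $k$ steps of greedy stock selection achieve a wealth exponent within $c^2/(k+3)$ of that of the best constant rebalanced portfolio. Here $c^2=4I\log(2v\sqrt e)$, where $I$ and $v$ measure average and worst case relative volatility. We give a shorter, self-contained proof, in which the only estimate of the logarithm is $\log w\le w-1$. It covers both prespecified and optimized step sizes, and it yields the smaller constant $4(I-1)\log(ev)$. We also derive from it their bound for mixtures of portfolios on subsets of stocks.

# 1 INTRODUCTION

Suppose that in period $t=1,\ldots,T$ a dollar held in stock $i=1,\ldots,M$ becomes $x_{t,i}>0$ dollars, and write $\underline x_t=(x_{t,1},\ldots,x_{t,M})$. A portfolio $\underline b$ is a vector of $M$ nonnegative weights with sum one. Restoring these weights every period multiplies wealth by

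$$S_T(\underline b)=\prod_{t=1}^T \underline b\cdot\underline x_t. \tag{1}$$

Fix a maximizer $\underline b^{max}$ and let $S_T^{max}$ be its wealth. This is the benchmark for the universal portfolios of Cover [5] and the multiplicative updates of Helmbold et al. [7].

Qiu and Barron [10] approximate $S_T^{max}$ by selecting one stock at a time. Their main theorem bounds the loss in the exponent $\frac1T\log S_T$ after $k$ selections by $c^2/(k+3)$. Its delicate feature is that the largest ratio $v$ between two returns in a period enters $c^2$ explicitly only through $\log v$.

Their proof adapts the analysis of mixture density estimation by Li and Barron [9]. These two papers are the closest earlier work, and we know of no other argument that gives this constant. The general method of Zhang [11], used for example by Chong, Nguyen and Nguyen [4], is short, but its constant is a worst case curvature, which here can grow like $v^2$. The Frank–Wolfe analyses of Zhao and Freund [12] and of Carderera, Besançon and Pokutta [2] handle logarithmic objectives, but they concern a different selection rule and give different constants.

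We keep the outline of [9] and [10], which goes back to Jones [8] and Barron [1]: compare the greedy choice with an average under the target weights, and then solve a recursion. Our contribution is to the difficult part, the estimate of a single step. In [10] this takes three lemmas on the remainder $w-1-\log w$ and a further inequality for the step size. We replace all four by one lemma with a proof of a few lines. The same lemma supplies the start of the induction.

Section 2 states the results. Section 3 proves the main theorem, and Section 4 treats mixtures.

# 2 SUMMARY OF THE METHOD AND RESULTS

## 2.1 GREEDY WEALTH MAXIMIZATION

Let $\underline e_i$ be the portfolio that holds only stock $i$. The algorithm of [10] sets

$$\underline b_k=(1-\alpha_k)\,\underline b_{k-1}+\alpha_k\,\underline e_{i_k},\qquad \alpha_1=1,\qquad \alpha_k=\frac{2}{k+2}\quad(k\ge2), \tag{2}$$

where $i_k$ is chosen to maximize $S_T^k=S_T(\underline b_k)$. The starting portfolio $\underline b_0$ is arbitrary and has no effect, since $\alpha_1=1$. Thus $\underline b_k$ holds at most $k$ stocks. In the optimized version, each step $k\ge2$ maximizes over $\alpha_k\in[0,1]$ as well.

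The volatility measures are

$$I=\frac1T\sum_{t=1}^T\sum_{i=1}^M b_i^{max}\Big(\frac{x_{t,i}}{\underline b^{max}\cdot\underline x_t}\Big)^2,\qquad v=\max_{t,i,j}\frac{x_{t,i}}{x_{t,j}}.$$

Both are at least one; for $I$, see (9) below. With natural logarithms, put

$$c_0^2=4(I-1)\log(ev),\qquad c^2=4I\log(2v\sqrt e).$$

Since $e<2\sqrt e$, we have $c_0^2<c^2$.

**Theorem 1** *For any positive returns, either version of the algorithm satisfies, for every $k\ge1$,*

$$0\le\frac1T\log\frac{S_T^{max}}{S_T^k}\le\frac{c_0^2}{k+3}\le\frac{c^2}{k+3}. \tag{3}$$

The bound with $c^2$ is Theorem 1 of [10]. The improvement matters when $I$ is near one. For twenty years of Standard and Poor 500 data, [10] reports $I=1.008$ and $\log v=2.18$. These values give $c^2\approx13.6$ and $c_0^2\approx0.1$.

## 2.2 MIXTURE PORTFOLIOS

With the prespecified step sizes, every sequence of $k$ stocks, repeats allowed, defines a portfolio through (2). The mixture strategy of [10] divides one dollar equally among these $M^k$ portfolios and rebalances each separately. For given $k$ this requires no knowledge of future returns. Denote its final wealth by $S_{T,k}^{mix}$.

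**Theorem 2** *For any positive returns, $M\ge2$ and $k\ge1$,*

$$\log\frac{S_T^{max}}{S_{T,k}^{mix}}\le\frac{Tc_0^2}{k+3}+k\log M. \tag{4}$$

*For the volatility dependent choice $k=\max\{1,\lfloor\rho\rfloor-2\}$, where $\rho=c\sqrt{T/\log M}$,*

$$S_{T,k}^{mix}\ge S_T^{max}\,e^{-2c\sqrt{T\log M}}. \tag{5}$$

*If $\rho\ge3$, the right side of (5) may be multiplied by $M^2$.*

Inequality (5) is Theorem 2 of [10].

# 3 ANALYSIS OF THE GREEDY ALGORITHM

## 3.1 AN INEQUALITY FOR ONE PERIOD

In the lemma, $z$ stands for the return of the current portfolio and $u$ for that of a candidate stock, both relative to the return of $\underline b^{max}$. We will know the mean and variance of $u$, so we seek a lower bound on the new log return that is quadratic in $u$.

**Lemma 1** *Let $v\ge1$, let $z,u\ge1/v$, and let $0\le\alpha\le1$. Put $r=(1-\alpha)z+\alpha u$ and $s=\alpha(u-1)$. Then*

$$\log r\ \ge\ (1-s)\big[s+(1-\alpha)\log z\big]-s^2\log v. \tag{6}$$

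**Proof**: Note that $(1-\alpha)+\alpha u=1+s$. By $\log w\le w-1$,

$$(1-\alpha)\log\frac zr+\alpha u\log\frac1r\ \le\ (1-\alpha)\Big(\frac zr-1\Big)+\alpha u\Big(\frac1r-1\Big)=-s,$$

that is,

$$(1+s)\log r\ \ge\ s+(1-\alpha)\log z. \tag{7}$$

If $s\le1$, multiply (7) by $1-s$ and add $s^2\log r\ge-s^2\log v$, which holds because $r\ge1/v$. The result is (6).

If $s>1$, then $r\ge\alpha u\ge s>1$, so the left side of (6) is positive. The bracket is at least $-\log v$, so the right side is at most $(s-1-s^2)\log v\le0$. ∎

**Remark** The derivation of (7) is the familiar argument for the nonnegativity of relative entropy; compare the log sum inequality in [6]. Inequality (6) plays a role like that of $\log(1+s)\ge s-s^2$, $s\ge-1/2$, in the regret bounds of Cesa-Bianchi, Mansour and Stoltz [3]. The step that shortens the present proof is the splitting $1=(1-s)(1+s)+s^2$. The crude bound $\log r\ge-\log v$ is then needed only with weight $s^2$, which explains the logarithmic dependence on $v$.

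## 3.2 PROOF OF THE GREEDY BOUND

**Proof of Theorem 1**: Write $D_k=\frac1T\log\big(S_T^{max}/S_T(\underline b_k)\big)$, which is nonnegative by the definition of $S_T^{max}$. Fix $k\ge1$, let $\alpha$ be the prespecified step size in (2), and set

$$z_t=\frac{\underline b_{k-1}\cdot\underline x_t}{\underline b^{max}\cdot\underline x_t},\qquad u_{t,i}=\frac{x_{t,i}}{\underline b^{max}\cdot\underline x_t}.$$

Both are at least $1/v$, because every portfolio return lies between the smallest and largest stock returns of the period.

In either version, the algorithm does at least as well as giving weight $\alpha$ to any particular stock $i$. Averaging over $i$ with weights $b_i^{max}$ gives

$$-D_k\ \ge\ \frac1T\sum_{t=1}^T\sum_{i=1}^M b_i^{max}\log\big[(1-\alpha)z_t+\alpha u_{t,i}\big]. \tag{8}$$

By Lemma 1, with its right side multiplied out, each logarithm in (8) is at least

$$(1-\alpha)\log z_t+\alpha(u_{t,i}-1)\big[1-(1-\alpha)\log z_t\big]-\alpha^2(u_{t,i}-1)^2\log(ev).$$

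These three terms are averaged using identities that follow directly from the definitions:

$$\frac1T\sum_t\log z_t=-D_{k-1},\qquad \sum_i b_i^{max}(u_{t,i}-1)=0,\qquad \frac1T\sum_{t,i}b_i^{max}(u_{t,i}-1)^2=I-1. \tag{9}$$

We obtain

$$D_k\le(1-\alpha)D_{k-1}+\alpha^2c_0^2/4. \tag{10}$$

For $k=1$ we have $\alpha=1$, so $D_1\le c_0^2/4$, as required. For $k\ge2$, assume $D_{k-1}\le c_0^2/(k+2)$. With $\alpha=2/(k+2)$, inequality (10) gives

$$D_k\le\frac{k\,c_0^2}{(k+2)^2}+\frac{c_0^2}{(k+2)^2}\le\frac{c_0^2}{k+3},$$

since $(k+1)(k+3)\le(k+2)^2$. This completes the induction. ∎

**Remark** The factor $\log v$ cannot be dropped. Fix $k$, take $M=T=2k$, and let $x_{t,i}$ equal $v>1$ when $i=t$ and $1$ otherwise. The optimal portfolio is uniform and returns at least $v/M$ each period. Hence $u_{t,i}\le M$ and $I\le M$. A portfolio of at most $k$ stocks has wealth at most $v^k$, so

$$D_k\ge\tfrac12\log v-\log(2k),\qquad\text{while}\qquad \frac{c_0^2}{k+3}\le8\log(ev).$$

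In the same example, the second derivative of $-\frac1T\log S_T$ at one stock in the direction of another is at least $(v-1)^2/T$. So a bound in terms of worst case curvature does not recover (3).

# 4 ANALYSIS OF THE MIXTURE STRATEGY

We follow the argument of [10], adding the case of small $\rho$.

**Proof of Theorem 2**: The greedy portfolio with prespecified step sizes is one of the $M^k$ portfolios in the mixture. Therefore $S_{T,k}^{mix}\ge M^{-k}S_T^k$, and Theorem 1 gives (4).

For (5), note that $Tc^2=\rho^2\log M$ and $c\sqrt{T\log M}=\rho\log M$. If $\rho\ge3$, the stated $k$ satisfies $k+3\ge\rho$ and $k\le\rho-2$. The right side of (4) is then at most $(2\rho-2)\log M$, which proves (5) with the additional factor $M^2$.

If $\rho<3$, we use the fact that every portfolio, and hence the mixture, has wealth at least $v^{-T}S_T^{max}$. Since $I\ge1$,

$$\log\frac{S_T^{max}}{S_{T,k}^{mix}}\le T\log v\le\frac{Tc^2}{4}=\frac{\rho^2}{4}\log M\le2\rho\log M.\qquad ∎$$

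**Remark** The factor $M^2$ appears in [10] without an explicit condition, but some condition is needed. If all stocks have identical returns, then $S_{T,k}^{mix}=S_T^{max}$ and $c$ is an absolute constant, whereas $M^2e^{-2c\sqrt{T\log M}}>1$ for fixed $T$ and large $M$.

The size $k$ can also be chosen without knowing the volatility. If $T\ge9\log M$, then substituting $k=\lfloor\sqrt{T/\log M}\rfloor-2$ in (4) gives

$$S_{T,k}^{mix}\ge M^2S_T^{max}\,e^{-(c_0^2+1)\sqrt{T\log M}}.$$

Alternatively, dividing the initial dollar equally among the mixtures of sizes $1,\ldots,M$ earns at least $1/M$ times the wealth of the best of them.
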